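# On the Regularity of Token Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the measure-theoretic model of attention, the last step is a projection that replaces a measure by a single token. This projection is Lipschitz in the Wasserstein distance. We ask how regular a projection onto $N$ tokens can be. We construct one, as an attention layer with input-dependent queries and potential, whose contraction coefficient is $O(N\log N)$ for every norm, dimension and Wasserstein exponent. For the maximum norm, a variant achieves $O(N)$. A topological argument shows that order $N$ is unavoidable for all $\ell_q$ norms once the dimension reaches $2N$. In the 1-Wasserstein distance the best coefficient stays bounded only on the line: it grows at least like $\log N$ in the plane and like $\sqrt N$ in dimension three. We also determine the best approximation ratio of continuous pooling in high dimension, which is of order exactly $N$.

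## 1 Introduction

Vuckovic, Baratin and Tachet des Combes (2021) represent a sequence of tokens by its empirical measure and factor attention into three operations on measures. The last is the *measure projection* $\Pi$, which sends a measure to the Dirac mass at its mean. It accepts inputs of any length, returns one token, and leaves one-token inputs unchanged. Its Lipschitz constant does not depend on the input length. We study the following question.

> Is there a Lipschitz map that accepts inputs of any length, returns $N$ tokens, and leaves $N$-token inputs unchanged? How small can its Lipschitz constant be?

There are several reasons to ask. First, many architectures shorten a long context to a fixed number of tokens, and a regularity estimate for such a network has to pass through that step. Second, leaving short inputs unchanged is a weak requirement, met by any method whose error is within a bounded factor of the best possible. Finally, the answer describes how sequences of one length sit inside the space that the measure formalism uses to compare all lengths.

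We find that in high dimension the answer is $N$, up to a logarithmic factor, and that for the maximum norm it is $N$ up to a constant. For the 1-Wasserstein distance over an $\ell_q$ norm, we prove the following orders of growth.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $1$ | $1$ |
| $d=2$ | $\log N$ | $N$ |
| fixed $d\ge3$ | $\sqrt N$ | $N$ |
| $d\ge 2N$ | $N$ | $N\log N$, and $N$ if $q=\infty$ |

Section 3 fixes notation and Section 4 describes the construction. The estimates are stated in Section 5 and applied to pooling layers in Section 6. The longer proofs are in the appendices.

## 2 Related Work

The Lipschitz constant of self-attention, which preserves length, is studied by Vuckovic et al. (2021), Kim et al. (2021) and Castin et al. (2024). Layers that reduce length include attention with learned queries (Lee et al., 2019; Jaegle et al., 2021) and token merging (Bolya et al., 2023).

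The closest mathematical work concerns finite sets and unordered tuples. Kovalev (2016) retracts the subsets of a Hilbert space with at most $n$ points onto those with at most $n-1$, with Lipschitz constant $O(n^{3/2})$ in the Hausdorff distance. Akofor and Kovalev (2020) use a circle to prove a linear lower bound in that setting. One circle forces only one point to be misplaced, and this point has weight $1/N$ in the 1-Wasserstein distance. We use a family of circles to misplace all tokens at once.

The mere existence of a Lipschitz projection follows from the embedding and retraction theorems of Almgren (2000) for unordered tuples, with a constant depending on $N$ and $d$; see De Lellis and Spadaro (2011). Kovalev (2026) studies tuples in $\ell_\infty(I)$ as absolute Lipschitz retracts, and we claim no novelty for the case where both the norm and the Wasserstein exponent are infinite. An extension theorem for the bottleneck distance with loss $\Lambda$ gives the bound $N\Lambda$ in the 1-Wasserstein distance. Since $\Lambda$ is at least of order $N$ when $d\geq2$ (Theorem 6), that route gives $N^2$ at best. We know of no earlier near-linear upper bound, or unbounded lower bound, for the 1-Wasserstein problem.

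Several of our tools are borrowed. Isolating defects in balls resembles the vortex constructions of Sandier (1998) and Jerrard (1999). Our gluing lemma is a slicing argument in the style of Federer and Fleming (1960). Averaging with a logarithmic loss is familiar from Lipschitz extension (Johnson et al., 1986; Lee and Naor, 2005). Borsuk–Ulam theorems give lower bounds for continuous approximation in DeVore et al. (1989), and Steenrod operations give lower bounds for families of cycles in Guth (2009). Our planar bound is a reduction to Gartland and Ostrovskii (2026), who sharpened a theorem of Naor and Schechtman (2007).

## 3 Preliminaries

### 3.1 Measures

Let $E=\mathbb R^d$ carry an arbitrary norm, and write $\ell_q^d$ when this is the $\ell_q$ norm. Balls $B(z,s)$ are open. The letters $c,C$ denote positive absolute constants.

For $1\le p\le\infty$, let $\mathcal P_p(E)$ be the set of probability measures with finite $p$-th moment (bounded support if $p=\infty$), with the Wasserstein distance $\mathbb W_p$. Recall that $\mathbb W_1\le\mathbb W_p\le\mathbb W_\infty$. A sequence $X=(x_1,\dots,x_N)$, with repetitions allowed, has empirical measure $m(X)=\frac1N\sum_i\delta_{x_i}$. These measures form the set $\mathcal P^N_\delta(E)$. The **contraction coefficient** of a map $\Phi$ on $\mathcal P_p(E)$ is
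$$\tau_p(\Phi)=\sup_{\mu\ne\nu}\frac{\mathbb W_p(\Phi\mu,\Phi\nu)}{\mathbb W_p(\mu,\nu)}.$$

### 3.2 Attention

The measure projection is $\Pi\mu=\delta_{\int x\,\mu(dx)}$. Jensen's inequality gives $\tau_p(\Pi)=1$. For an interaction potential $G\ge0$ and the identity lookup, the attention kernel of Vuckovic et al. (2021) is
$$\mathbf A_\mu(x,\cdot)=\delta_{\phi_\mu(x)},\qquad \phi_\mu(x)=\frac{\int y\,G(x,y)\,\mu(dy)}{\int G(x,y)\,\mu(dy)},\tag{1}$$
wherever the denominator is positive. Attention from queries $Y$ to a context $\mu$ returns $m(Y)\mathbf A_\mu$.

## 4 Modelling Token Pooling

### 4.1 Projections onto $N$ Tokens

**Definition 1.** An **$N$-token projection** is a map $\Phi:\mathcal P_p(E)\to\mathcal P_\delta^N(E)$ that fixes every element of $\mathcal P_\delta^N(E)$. We write $\tau_p^*(N,E)$ for the infimum of $\tau_p(\Phi)$ over all such maps.

Choosing a nearest element of $\mathcal P^N_\delta(E)$ gives a projection, but in general a discontinuous one. Our construction also begins with a possibly discontinuous choice of $N$ points, which serve as queries. We arrange for their jumps to have length zero in a suitable pseudometric, and we let the potential depend on the queries only through that pseudometric.

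### 4.2 Construction of the Projection

In this subsection and in Appendices A and B, measures are finitely supported, and probability measures are multiplied by $N$ so that a token has mass one. An **input** is a nonnegative measure of mass $N$. A **configuration** is a finite, possibly empty, sum of unit Dirac masses, and an **$N$-configuration** has exactly $N$ of them.

For a signed measure $\sigma$ and a ball $B$, put
$$\|\sigma\|_B=\sup\{\sigma(f):\ \|f\|_{Lip}\le1,\ f=0\text{ outside }B\}.$$
If $\sigma$ has total mass zero, let $\|\sigma\|_*$ be the supremum over all 1-Lipschitz $f$. For two inputs, $\|\mu-\mu'\|_*$ is $N$ times the $\mathbb W_1$ distance between their normalizations. Test functions for disjoint balls add up to a 1-Lipschitz function, so
$$\sum_i\|\sigma\|_{B_i}\le\|\sigma\|_*\qquad\text{for disjoint balls }B_i.\tag{2}$$

**The shortcut metric.** Fix $\varepsilon=10^{-4}$ and $K=2/\varepsilon$. The **defect** and the **price** of a ball $B$ of radius $s$ are
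$$\beta_\mu(B)=\inf_{\nu\text{ configuration}}\|\mu-\nu\|_B,\qquad c_\mu(B)=\big(2s-K\beta_\mu(B)\big)_+ .$$
Thus a ball is free when $\mu$ looks sufficiently unlike a set of whole tokens inside it.

**Definition 2.** A **route** from $x$ to $y$ is a finite sequence of balls in which the first contains $x$, the last contains $y$, and consecutive balls intersect. The **shortcut metric** $\rho_\mu(x,y)$ is the infimum of the total price of such routes.

**Lemma 3.** *The function $\rho_\mu$ is a pseudometric. It satisfies $\rho_\mu(x,y)\le\|x-y\|$, with equality if $\mu$ is a configuration. For any two inputs,*
$$|\rho_\mu(x,y)-\rho_{\mu'}(x,y)|\le2K\|\mu-\mu'\|_* .$$

*Proof.* Routes can be reversed and concatenated. The price of a ball is at most its diameter, with equality if $\mu$ is a configuration. This proves the first two claims.

Given a route, take a shortest subsequence that is still a route, and call it *reduced*. In a reduced route no ball is repeated, and nonconsecutive balls are disjoint. Applying (2) to the odd and the even terms separately gives
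$$\sum_i\|\mu-\mu'\|_{B_i}\le2\|\mu-\mu'\|_*\qquad\text{along a reduced route.}\tag{3}$$
The last claim follows because $|c_\mu(B)-c_{\mu'}(B)|\le K\|\mu-\mu'\|_B$. ∎

**The queries.** The next statement is the main step. It is proved in Appendix A.

**Proposition 4.** *One can assign an $N$-configuration $Y(\mu)$ to every input $\mu$ so that the following hold.*

1. *If $\mu$ is a configuration, then $Y(\mu)=\mu$.*
2. *For any two inputs, the tokens $y_i$ of $Y(\mu)$ and $y_i'$ of $Y(\mu')$ can be numbered so that $\rho_\mu(y_i,y_i')\le2K\|\mu-\mu'\|_*$ for all $i$.*

**The potential.** Let $r(\mu)$ be the minimum of $\|\mu-\nu\|_*$ over $N$-configurations $\nu$. If $r(\mu)=0$, set $\Pi_N\mu=\mu$. Otherwise put
$$h=4Kr(\mu),\qquad b=1+\ln(2N),\qquad\chi(u)=\min\{1,(2-u)_+\},$$
and define
$$G_\mu(x,y)=\chi\big(\rho_\mu(x,y)/h\big)^b,\qquad\Pi_N\mu=Y(\mu)\,\mathbf A_\mu,\tag{4}$$
where $\mathbf A_\mu$ is the kernel (1) for the potential $G_\mu$. We check in Appendix B that the denominators are at least $1/2$. The output tokens are averages of input tokens, so the construction preserves any closed convex representation space.

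## 5 Regularity of Token Pooling

We now return to probability measures.

### 5.1 Lipschitz Contractions: Upper Bounds

**Theorem 5.** *For every norm on $E=\mathbb R^d$ and every $N\ge1$, the map (4) extends to an $N$-token projection on $\mathcal P_1(E)$ with*
$$\mathbb W_\infty(\Pi_N\mu,\Pi_N\mu')\le CN\ln(2N)\,\mathbb W_1(\mu,\mu').\tag{5}$$
*If $\mu'\in\mathcal P_\delta^N(E)$, the logarithm can be omitted. There is also an $N$-token projection satisfying (5) with $\ln(2N)$ replaced by $\sqrt d$, and by $1$ when $E=\ell_\infty^d$.*

*Proof.* See Appendix B. ∎

The left side of (5) uses the largest Wasserstein distance and the right side uses the smallest. The same map therefore bounds $\tau_p^*$ for every $p$.

### 5.2 Lipschitz Contractions: Lower Bounds

**Theorem 6.** *Let $p,q\in[1,\infty]$, $d\ge2$, and $n=\min\{\lfloor d/2\rfloor,N\}$. For every continuous $N$-token projection $\Phi$ on $\mathcal P_p(\ell_q^d)$, there are $\nu\in\mathcal P^N_\delta$ and $\mu\ne\nu$ such that both $\mathbb W_p(\Phi\mu,\nu)$ and $\mathbb W_p(\Phi\mu,\mu)$ are at least*
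$$\frac N{2\pi}\Big(\frac nN\Big)^{1/p}\,\mathbb W_p(\mu,\nu).$$
*In particular, $\tau_p^*(N,\ell_q^d)\ge\frac N{2\pi}(n/N)^{1/p}$.*

*Proof.* See Appendix C. ∎

**Corollary 7.** *If $d\ge2N$, then for all $p,q\in[1,\infty]$,*
$$\frac N{2\pi}\le\tau_p^*(N,\ell_q^d)\le CN\ln(2N),\qquad\frac N{2\pi}\le\tau_p^*(N,\ell_\infty^d)\le CN.$$

For $p=1$ and fixed $d$, the bound of Theorem 6 does not grow with $N$. Other obstructions apply there.

**Theorem 8.** *Let $q\in[1,\infty]$.*

1. *On the line, $\tau_p^*(N,\mathbb R)=1$ for all $p$ and $N$.*
2. *If $d\ge2$, then $\tau_1^*(N,\ell_q^d)\ge c\ln N$.*
3. *If $d\ge3$, then $\tau_1^*(N,\ell_q^d)\ge c\sqrt N$.*

*Proof.* See Appendix C. ∎

**Optimality of the estimates.** The order $N$ is exact for the maximum norm when $d\ge2N$. It is also exact for $p=\infty$ in each fixed dimension $d\ge2$. We do not know whether the logarithm in Corollary 7 is needed for finite $q$, and we have not determined the order of $\tau_1^*$ in any fixed dimension $d\ge2$. We make no claim that $\Pi_N$ can be computed efficiently.

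## 6 Applications of Regularity

### 6.1 Pooling Layers Fail on Polygons

In high dimension, the obstruction behind Theorem 6 does not require short inputs to be fixed. It appears on finite sequences, and giving the output tokens weights does not remove it. We use the following form of the Borsuk–Ulam theorem.

> **Dold's theorem** (Dold, 1983). If a nontrivial finite group acts freely on the spheres $S^a$ and $S^{a'}$, and there is a continuous equivariant map $S^a\to S^{a'}$, then $a\le a'$.

**Proposition 9.** *Let $E=\ell_2^d$ with $d\ge2N+2$, and let $M>N$ be prime. Let $\Phi$ be a weakly continuous map from $\mathcal P_\delta^M(E)$ to the probability measures with at most $N$ atoms. Then there is a regular $M$-gon $X$, on a unit circle centred at $0$, such that every atom of $\Phi(m(X))$ is orthogonal to the plane of the circle.*

*Proof.* Regard $\mathbb C^{N+1}$ as a subspace of $E$. For a unit vector $v$ in it, let $X_v=\{\zeta v:\zeta^M=1\}$, and let $v^*(x)v$ be the orthogonal projection of $x$ onto $\mathbb Cv$. With $\kappa(z)=z/\max\{1,|z|\}$, define
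$$f_j(v)=\int\kappa(v^*(x))^j\;\Phi(m(X_v))(dx),\qquad j=1,\dots,N.$$
These functions are continuous, and $f_j(\zeta v)=\zeta^{-j}f_j(v)$ whenever $\zeta^M=1$. Since $M>N$ is prime, the action $(z_j)\mapsto(\zeta^{-j}z_j)$ on $S^{2N-1}$ is free. The vectors $v$ form $S^{2N+1}$, so Dold's theorem gives a common zero of the $f_j$.

At this zero, a positive measure on $\mathbb C$ with at most $N$ atoms has vanishing moments of orders $1,\dots,N$. By the Vandermonde determinant it has no atom outside $0$. ∎

On this input every output token is at distance at least $1$ from every input token. Pooling to the mean has error exactly $1$, while a regular $N$-gon on the same circle has error less than $2\pi/N$. The proposition covers attention with $N$ learned queries, preceded and followed by any continuous permutation-equivariant layers. When $N+1$ is prime, it applies to a layer that shortens its input by a single token.

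### 6.2 The Cost of Continuity

Say that $\Phi:\mathcal P_p(E)\to\mathcal P_\delta^N(E)$ has **approximation ratio** $\alpha$ if $\mathbb W_p(\Phi\mu,\mu)\le\alpha\,\mathbb W_p(\nu,\mu)$ for all $\mu$ and all $\nu\in\mathcal P_\delta^N(E)$. Without continuity, one can take $\alpha=1$.

**Corollary 10.** *Let $E=\ell_q^d$ with $d\ge2N$. For all $p,q\in[1,\infty]$, the best approximation ratio of a continuous map lies between $N/2\pi$ and $CN$.*

*Proof.* A map with a finite ratio is a projection, so Theorem 6 gives the lower bound. By Theorem 5, $\mathbb W_p(\Pi_N\mu,\nu)\le CN\,\mathbb W_p(\mu,\nu)$ for $\nu\in\mathcal P^N_\delta(E)$. The triangle inequality gives the upper bound. ∎

## 7 Conclusion

We have extended the measure projection from one token to $N$ tokens, with a contraction coefficient that is nearly linear in $N$ and independent of the dimension and the input length. In high dimension no construction can do better than linear. The obstruction is topological, so it also constrains every continuous permutation-invariant pooling layer. The main remaining question is the order of $\tau_1^*$ in fixed dimension, especially in the plane.

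## Appendix A. Proofs From Section 4

We approximate $\mu$ by a configuration at each dyadic scale, near the points where its defect is small. We then follow $N$ tokens from coarse scales to fine ones, and show that the choices made do not matter in the shortcut metric.

A **flow** is a finitely supported real function $\pi$ on $E\times E$. The pairs in its support are its edges, and its boundary is $\partial\pi=\sum\pi(x,y)(\delta_x-\delta_y)$. It is a **$t$-flow** if all its edges have length at most $t$. Its **trace** is the union of the segments $[x,y]$ over its edges. Its **components** are its restrictions to the connected components of the undirected graph of its edges. The boundary of a component is the restriction of $\partial\pi$ to the vertices of that component.

For $U\subset E$ and a signed measure $\sigma$, put
$$\operatorname{len}(\pi;U)=\sum_{x\in U}\sum_y|\pi(x,y)|\,\|x-y\|,\qquad e_t(\sigma,\pi;U)=\operatorname{len}(\pi;U)+t\,|\sigma-\partial\pi|(U).$$
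The cost $e_t$ is additive in $U$, is a seminorm in $(\sigma,\pi)$, and satisfies $e_t\le2e_{t/2}$.

**Lemma 11.**

1. *For every $\sigma$, ball $B$ and $t>0$, some $t$-flow has $e_t(\sigma,\pi;B)\le\|\sigma\|_B$.*
2. *If $\sigma$ is integer-valued, then for every $t$-flow $\pi$ and set $U$, some integer $t$-flow $\pi'$ has $e_t(\sigma,\pi';U)\le e_t(\sigma,\pi;U)$.*
3. *Let $V$ be an integer $t$-flow with $\operatorname{len}(V;B(z,2t))<t/2$. A component whose trace contains $z$ lies in $B(z,t/2)$. A component whose trace meets $B(z,t/2)$ lies in $B(z,t)$.*

*Proof.* For part 1, apply Kantorovich duality with the complement of $B$ identified to one point. It gives a flow of total weighted length $\|\sigma\|_B$ with $\partial\pi=\sigma$ on $B$. Subdivide its edges.

For part 2, take the graph of edges of $\pi$, add the atoms of $\sigma$ as vertices, and join each vertex to a ground vertex that absorbs $\sigma-\partial\pi$. Minimizing $e_t(\sigma,\cdot\,;U)$ on this graph is a minimum-cost flow problem with nonnegative costs and integer supplies. It has an integer optimum.

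For part 3, every edge meeting $B(z,t)$ starts in $B(z,2t)$ and has weight at least one. These edges therefore have total length less than $t/2$. A connected trace containing points at distances $s_1<s_2\le t$ from $z$ needs length at least $s_2-s_1$ from them. ∎

For the next lemma, fix $\sigma$ and $t$. A **candidate** is a pair $(\nu,\pi)$ consisting of a configuration and a $t$-flow. Its cost in $U$ is $e_t(\sigma-\nu,\pi;U)$. It is **integral** if $\nu=0$ and $\pi$ is integer-valued.

**Lemma 12 (Gluing).** *Let $\mathcal R\subset E$ and $a>0$. Suppose that for each $z\in\mathcal R$ and $R\ge6t$, some candidate has cost at most $aR$ in $B(z,R)$. Then a single candidate has cost at most $8aR$ in all these balls. The same statement holds for integral candidates.*

*Proof.* Choose a candidate $(\nu,\pi)$ of the relevant kind whose cost in $E$ is within $at$ of the infimum. Fix $z\in\mathcal R$, and let $F(R)$ be its cost in $B(z,R)$. For $R\ge6t$, take $(\nu',\pi')$ with cost at most $3aR$ in $B(z,3R)$.

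For $s\in(R,2R)$, let $J(s)$ be the total weight, in $|\pi|+|\pi'|$, of the edges with exactly one endpoint in $U=B(z,s)$. Such an edge starts in $B(z,3R)$, and the radii for which it is counted have measure at most its length. We can therefore choose $s$ with
$$J(s)\le\frac{F(3R)+3aR}R .$$

Form a new candidate by using $\nu'$ in $U$ and $\nu$ outside, and by using $\pi'$ on edges that start in $U$ and $\pi$ on the others. This preserves integrality. For any flow $\omega$,
$$(\partial\omega)|_U-\partial(\omega|_{U\times E})=\sum\omega(x,y)\big(1_U(x)-1_U(y)\big)\delta_y,$$
and likewise for $U^c$. So the total cost of the new candidate is at most the cost of $(\nu,\pi)$ outside $U$, plus the cost of $(\nu',\pi')$ in $U$, plus $tJ(s)$. Near-minimality gives
$$F(R)\le at+3aR+\frac tR\big(F(3R)+3aR\big).$$
Thus $g(R)=F(R)/R$ satisfies $g(R)\le4a+\frac12g(3R)$ on $[6t,\infty)$. Since $g$ is bounded there, $g\le8a$. ∎

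For an integer-valued $\sigma$, a **$t$-link for $\sigma$ along $\mathcal R$** is an integer $t$-flow $Z$ such that, for every $z\in\mathcal R$,
$$\partial Z=\sigma\ \text{ on }B(z,6t),\qquad\operatorname{len}(Z;B(z,6t))<t/8 .$$

**Lemma 13.** *Let $\sigma$ be integer-valued. Suppose that for each $z\in\mathcal R$ and $R\ge6t$, some $t$-flow has $e_t(\sigma,\pi;B(z,R))\le24\varepsilon R$. Then $\sigma$ has a $t$-link along $\mathcal R$.*

*Proof.* Lemma 11(2) and Lemma 12 give an integer $t$-flow $Z$ with $e_t(\sigma,Z;B(z,6t))\le1152\,\varepsilon t<t/8$ for all $z\in\mathcal R$. The integer measure $\sigma-\partial Z$ has total variation less than one on that ball, so it vanishes there. ∎

**Proof of Proposition 4.** Write $t_k=2^{-k}$ for $k\in\mathbb Z$.

*Step 1: one configuration for each scale.* Define the regular set
$$\mathcal R_\mu=\{z:\ \beta_\mu(B(z,s))<\varepsilon s\ \text{ for all }s>0\}.$$
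By Lemma 11(1) and Lemma 12, there are configurations $\nu_k$ and $t_k$-flows $\pi_k$ with
$$e_{t_k}(\mu-\nu_k,\pi_k;B(z,R))\le8\varepsilon R\qquad(z\in\mathcal R_\mu,\ R\ge6t_k).\tag{6}$$
The mass of $\nu_k$ need not be $N$. Fix an $N$-configuration $\nu^\circ$ nearest to $\mu$. It satisfies (6) when $t_k$ is large, using a subdivided optimal transport plan. We therefore take $\nu_k=\nu^\circ$ for all $k$ up to some $k_0$. If $\mu$ is a configuration, we take $\nu_k=\mu$ for every $k$.

By (6), the flow $\pi_{k+1}-\pi_k$ satisfies the hypothesis of Lemma 13 for $\sigma=\nu_k-\nu_{k+1}$ and $t=t_k$. Fix a $t_k$-link $L_k$ for $\nu_k-\nu_{k+1}$ along $\mathcal R_\mu$, with $L_k=0$ if $\nu_k=\nu_{k+1}$.

*Step 2: following the tokens.* Let $A_k=\bigcup_{z\in\mathcal R_\mu}B(z,t_k)$, and let $U_k$ be the sum of the components of $L_k$ that have a vertex in $A_{k+1}$. Put $Y_k=\nu^\circ$ for $k\le k_0$, and
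$$Y_{k+1}=Y_k-\partial U_k .$$
We claim that $Y_k$ is an $N$-configuration that agrees with $\nu_k$ on $A_k$. Assume this for $k$. By Lemma 11(3), each component of $U_k$ lies in a ball $B(z,t_k)$ with $z\in\mathcal R_\mu$. So the union $D$ of $A_{k+1}$ and the vertices of $U_k$ is contained in $A_k$. No edge of $L_k-U_k$ has an endpoint in $D$, and hence $\partial U_k=(\nu_k-\nu_{k+1})|_D$. It follows that
$$Y_{k+1}=Y_k|_{D^c}+\nu_{k+1}|_D .$$
This is a configuration, it agrees with $\nu_{k+1}$ on $A_{k+1}$, and it has mass $N$ because boundaries have mass zero. The claim follows.

Mass moves only within components of $U_k$, so $\mathbb W_\infty(Y_k,Y_{k+1})\le2t_k$. Define $Y(\mu)=\lim_{k\to\infty}Y_k$. Property 1 is immediate.

*Step 3: comparing two inputs.* Mark the objects chosen for $\mu'$ with primes, and let $\Delta=\|\mu-\mu'\|_*$. Put
$$\mathcal R=\{z:\ \beta_\mu(B(z,s))+\|\mu-\mu'\|_{B(z,s)}<\varepsilon s\ \text{ for all }s>0\}.$$
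Then $\mathcal R\subset\mathcal R_\mu\cap\mathcal R_{\mu'}$. Since $K\varepsilon=2$, every point outside $\mathcal R$ is the centre of a ball with
$$c_\mu(B)\le K\|\mu-\mu'\|_B .\tag{7}$$

Write $\nu_k-\nu_k'=(\mu'-\nu_k')-(\mu-\nu_k)+(\mu-\mu')$. By (6) and Lemma 11(1), the hypothesis of Lemma 13 holds with $17\varepsilon R$. So $\nu_k-\nu_k'$ has a $t_k$-link $Z_k$ along $\mathcal R$. For a sufficiently negative $k_1\le\min\{k_0,k_0'\}$, we may take $Z_{k_1}$ to be a matching of $\nu^\circ$ with $\nu'^\circ$.

We show that for $k\ge k_1$ there is an integer flow $T_k$, with trace disjoint from $\mathcal R$, such that
$$Y_k-Y_k'=\partial(Z_k+T_k).\tag{8}$$
Start with $T_{k_1}=0$. Given (8), set $V=Z_k-U_k+U_k'-Z_{k+1}$, so that
$$Y_{k+1}-Y_{k+1}'=\partial(Z_{k+1}+T_k+V).$$
Let $z\in\mathcal R$. On $B(z,t_{k+1})$ we have $\partial Z_j=\nu_j-\nu'_j=Y_j-Y_j'$ for $j=k,k+1$, and therefore $\partial V=0$ there. The four length bounds add up to $\operatorname{len}(V;B(z,2t_k))<t_k/2$. By Lemma 11(3), a component of $V$ whose trace contains $z$ lies in $B(z,t_{k+1})$, so its boundary is zero. Delete all components of $V$ whose traces meet $\mathcal R$, and add the others to $T_k$. This proves (8) for $k+1$.

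*Step 4: extracting the matching.* A component of $Z_k$ whose trace contains a point $z\in\mathcal R$ lies in $B(z,t_k)$, where $\partial Z_k=Y_k-Y_k'$. Delete those with zero boundary. Each of the others has a token of $Y_k$ as a vertex, so there are at most $N$ of them. By (8), $Y_k-Y_k'$ is now the boundary of an integer flow whose trace is covered by at most $N$ balls of radius $t_k$ together with balls satisfying (7).

Decompose this flow into cycles and unit paths. The paths match the tokens of $Y_k$ with those of $Y_k'$, common tokens being matched to themselves. Each path is connected, so its endpoints are joined by a reduced route made of balls from the cover. By (3) and (7), the price of this route is at most $2Nt_k+2K\Delta$. Let $k\to\infty$ along a subsequence on which the matching is constant. Since $\rho_\mu$ is continuous, property 2 follows. ∎

## Appendix B. Proofs From Section 5.1

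**Proof of Theorem 5.** Finitely supported measures are dense in $\mathcal P_1(E)$, and $(\mathcal P_\delta^N(E),\mathbb W_\infty)$ is complete. It is therefore enough to prove the estimates for inputs, in the normalization of Section 4.2.

*Size of the displacement.* Let $r=r(\mu)>0$ and $h=4Kr$. Comparing $\mu$ with $\nu^\circ$ in Lemma 3 gives
$$\|x-y\|\le\rho_\mu(x,y)+h/2 .\tag{9}$$
Proposition 4 matches each token $x$ of $Y(\mu)$ with a token $a$ of $\nu^\circ$ such that $\rho_\mu(x,a)\le h/2$. By Markov's inequality for an optimal plan, $\mu$ has mass at least $1/2$ within distance $2r$ of $a$. On that set $\rho_\mu(x,\cdot)\le h$, so
$$S:=\int G_\mu(x,y)\,\mu(dy)\ge\tfrac12 .$$
By (9), $G_\mu(x,y)>0$ implies $\|x-y\|\le3h$. Hence $\|\phi_\mu(x)-x\|\le3h$ and $\|\phi_\mu(x)-a\|\le4h$. For any $N$-configuration $\nu$,
$$\mathbb W_\infty(\Pi_N\mu,\nu)\le4h+\|\nu^\circ-\nu\|_*\le(16K+2)\|\mu-\nu\|_* .$$
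This is the estimate without the logarithm. When $r=0$, we read $\phi_\mu$ as the identity, and (9) and the displacement bounds remain true.

*The Lipschitz estimate.* Let $\Delta=\|\mu-\mu'\|_*$, so that $|r-r'|\le\Delta$. Take tokens $x,x'$ matched by Proposition 4, and write $\phi=\phi_\mu(x)$ and $\phi'=\phi_{\mu'}(x')$. We must show that $\|\phi-\phi'\|\le Cb\Delta$.

By (9), $\|x-x'\|\le2K\Delta+h/2$. If $\Delta\ge\frac12\max\{r,r'\}$, the displacement bounds give $\|\phi-\phi'\|\le C\Delta$. So assume otherwise. Then $h$ and $h'$ are positive and within a factor of two, and $\|x-x'\|\le Ch$.

Let $\gamma(dy,dy')$ be an optimal coupling of $\mu$ and $\mu'$, so that $\int\|y-y'\|\,d\gamma=\Delta$. Put
$$g=\chi(\rho_\mu(x,y)/h),\qquad g'=\chi(\rho_{\mu'}(x',y')/h').$$
Lemma 3 and Proposition 4 give $|\rho_\mu(x,y)-\rho_{\mu'}(x',y')|\le4K\Delta+\|y-y'\|$. The partial derivatives of $(u,h)\mapsto\chi(u/h)$ are bounded by $2/h$. Therefore
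$$|g-g'|\le C\,(\Delta+\|y-y'\|)/h .$$
Moreover, $y$ is within $Ch$ of both $\phi$ and $\phi'$ when $g>0$, and so is $y'$ when $g'>0$. These facts are symmetric in the two inputs, so we may assume $S\ge S'$.

By the definition of $\phi$ and $\phi'$,
$$S(\phi-\phi')=\int\big[(y-\phi')g^b-(y'-\phi')g'^{\,b}\big]\,d\gamma .$$
Where $g\ge g'$, write the integrand as $(y-\phi')(g^b-g'^{\,b})+(y-y')g'^{\,b}$. Elsewhere, write it as $(y'-\phi')(g^b-g'^{\,b})+(y-y')g^b$. In both cases its norm is at most
$$Cb\,\Delta\,(g^{b-1}+g'^{\,b-1})+Cb\,\|y-y'\| .$$
Hölder's inequality and the choice of $b$ give
$$\int g^{b-1}d\mu\le S\,(N/S)^{1/b}\le S\,(2N)^{1/b}\le eS,$$
and likewise for $g'$. Thus $S\|\phi-\phi'\|\le Cb\Delta(S+S'+1)$. Since $S\ge S'\ge1/2$, this proves (5).

*The second projection.* Embed $E$ isometrically in $\ell_\infty(I)$, where $I$ is a set of linear functionals of norm one. There is a linear projection $P$ onto $E$ with $\|P\|\le\sqrt d$ (Kadets and Snobar, 1971). For $E=\ell_\infty^d$, take the coordinate functionals and $P=\mathrm{id}$. Following McShane's extension formula, define
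$$\psi_\mu(x)=\Big(\inf_{y\in E}\big[f(y)+\rho_\mu(x,y)\big]\Big)_{f\in I}.$$
By (9), $\|\psi_\mu(x)-x\|_\infty\le h/2$. In particular, $\psi_\mu$ is the identity when $\mu$ is a configuration. For matched tokens, Lemma 3 and Proposition 4 give $\|\psi_\mu(x)-\psi_{\mu'}(x')\|_\infty\le4K\Delta$. Applying $P\psi_\mu$ to the tokens of $Y(\mu)$ therefore gives a projection that satisfies (5) with constant $4K\|P\|N$. ∎

## Appendix C. Proofs From Section 5.2

A projection for $\ell_q^d$ induces one for any coordinate subspace: restrict the inputs and delete the other coordinates of the outputs. This does not increase distances, so we may lower the dimension in each proof.

**Proof of Theorem 6.** Let $k=\lfloor d/2\rfloor$ and identify $\mathbb R^{2k}$ with $\mathbb C^k$. We replace the norm by the complex $\ell_{q'}$ norm, where $1<q'<\infty$ is equal or close to $q$. The total distortion can be kept at most $2$, so it suffices to prove the bound with $\pi$ in place of $2\pi$.

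For a unit vector $v$, the functional $v^*(x)=\sum_j\bar v_j|v_j|^{q'-2}x_j$ has norm one and depends continuously on $v$. It satisfies $v^*(v)=1$, and $(\zeta v)^*=\zeta^{-1}v^*$ for $|\zeta|=1$.

For $w=|w|e^{i\theta}$ in the closed unit disc, let $\mu_{v,w}$ be the law of
$$\exp\Big(i\,\frac{\theta+2\pi J+(1-|w|)\Theta}N\Big)\,v,$$
where $J$ is uniform on $\{1,\dots,N\}$ and $\Theta$ is independent and uniform on $[-\pi,\pi]$. At $w=0$ this is the uniform measure on the circle $\{\zeta v:|\zeta|=1\}$, whatever $\theta$ is. At $|w|=1$ it is a regular $N$-gon. The family is $\mathbb W_\infty$-continuous, and
$$\mu_{\zeta v,\,\zeta^{-N}w}=\mu_{v,w},\qquad\mathbb W_\infty(\mu_{v,w},\mu_{v,e^{i\theta}})\le\pi/N .$$

Let $x_1,\dots,x_N$ be the tokens of $\Phi\mu_{v,w}$, and define continuous functions $a_j$ by
$$\prod_{i=1}^N\big(z-v^*(x_i)\big)=z^N+a_1(v,w)z^{N-1}+\dots+a_N(v,w).$$
Then $a_j(\zeta v,\zeta^{-N}w)=\zeta^{-j}a_j(v,w)$. When $|w|=1$, $\Phi$ fixes the input and the polynomial is $z^N-w$, which does not depend on $v$. Consequently $f=(a_N,\dots,a_{N-n+1})$ is a continuous function of the point $((1-|w|)v,w)$. These points form a sphere of dimension $2k+1$.

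Restrict $\zeta$ to the roots of unity of a prime order greater than $N$. This group acts freely on that sphere and on the unit sphere of the target $\mathbb C^n$. Since $2k+1>2n-1$, Dold's theorem shows that $f$ vanishes at some $(v,w)$.

There $z^n$ divides the polynomial, so at least $n$ output tokens satisfy $v^*(x_i)=0$. Each of them is at distance at least $1$ from the whole circle. Take $\mu=\mu_{v,w}$ and $\nu=\mu_{v,e^{i\theta}}$. Both are supported on the circle, so both are at $\mathbb W_p$ distance at least $(n/N)^{1/p}$ from $\Phi\mu$. Finally $\mathbb W_p(\mu,\nu)\le\pi/N$, and $\mu\ne\nu$ because $\Phi\mu\ne\nu=\Phi\nu$. ∎

**Proof of Theorem 8.** Every projection has coefficient at least one, so in parts 2 and 3 we may assume that $N$ is large.

*Part 1.* On the line, $\mathbb W_p$ is the $L_p$ distance between quantile functions. Average the quantile function over each interval $((j-1)/N,j/N]$. This standard operation is an $L_p$ contraction, and it defines an $N$-token projection.

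*Part 2.* Up to a constant factor we may work in $\ell_1^2$. Let $n=\lfloor N^{1/9}\rfloor$ and $\Gamma=\{1,\dots,n\}^2$. Let $\mathcal V$ be the space of signed measures of mass zero on $\Gamma$, with the norm $\|\cdot\|_*$. We use two known results.

- Every embedding of $\mathcal V$ into $L_1$ has distortion at least $c\ln n$ (Gartland and Ostrovskii, 2026).
- A Lipschitz map from an open subset of a Euclidean space into unordered $N$-tuples agrees to first order, at almost every point, with a tuple of $N$ affine maps (De Lellis and Spadaro, 2011, Section 1.3).

Let $\Phi$ be a projection with $\tau=\tau_1(\Phi)$. We may assume $\tau\le n$. Let $u$ be uniform on $\Gamma$, and let $\mathcal B$ be the ball of radius $n^{-2}$ about $0$ in $\mathcal V$. Since $|\sigma(\{x\})|\le\|\sigma\|_*$, the measure $u+\sigma$ is a probability measure for $\sigma\in\mathcal B$. Put $F(\sigma)=\Phi(u+\sigma)$. Rounding masses to multiples of $1/N$ shows that $u+\sigma$ is within $2n^3/N$ of $\mathcal P_\delta^N$. Hence
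$$\mathbb W_1(F(\sigma),u+\sigma)\le2(1+\tau)n^3/N\le\eta:=4n^{-5}.$$

For almost every $\sigma$ there are linear maps $D_j^\sigma:\mathcal V\to\mathbb R^2$ with
$$|v|_\sigma:=\lim_{t\to0}\frac{\mathbb W_1(F(\sigma+tv),F(\sigma))}{|t|}=\frac1N\sum_j\|D_j^\sigma v\|_1 .$$
Let $|v|$ be the average of $|v|_\sigma$ over $\mathcal B$. This seminorm is an average of $L_1$ seminorms, so it is induced by a linear map into $L_1$. Clearly $|v|\le\tau\|v\|_*$.

Now let $\|v\|_*=1$. On a chord of $\mathcal B$ parallel to $v$, the integral of the speed of $F$ is at least the length of the chord minus $2\eta$. Chord length is a concave function on the projection of $\mathcal B$ along $v$, with maximum $2n^{-2}$. Its mean is therefore at least $2n^{-2}/\dim\mathcal V\ge2n^{-4}$. Fubini's theorem gives $|v|\ge1-\eta n^4\ge1/2$. So $\mathcal V$ embeds in $L_1$ with distortion at most $2\tau$, and $\tau\ge c\ln N$.

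*Part 3.* Up to a constant factor we may work in Euclidean $\mathbb R^3$. Choose an odd prime $\ell$ with $N/2<\ell\le N$, and let $\Phi$ be a continuous projection.

**Claim.** *For some probability measure $\mu$ on the unit sphere $S^2$, at least $\ell$ tokens of $\Phi\mu$ lie in $B(0,1/2)$.*

The claim implies the result. Indeed, lift $\mu$ to $[0,1]$ along a $\frac12$-Hölder surjection $[0,1]\to S^2$. Approximate the lift within $1/N$ by $N$ quantiles, and map these back to the sphere. By Jensen's inequality this gives $\nu\in\mathcal P^N_\delta$, supported on $S^2$, with $\mathbb W_1(\mu,\nu)\le CN^{-1/2}$. On the other hand, $\mathbb W_1(\Phi\mu,\Phi\nu)=\mathbb W_1(\Phi\mu,\nu)\ge1/4$.

To prove the claim, write $SP^j$ for the space of unordered $j$-tuples, and use cohomology with coefficients in $\mathbb Z/\ell$. We need the following standard facts (Hatcher, 2002, Sections 4.K and 4.L; Bredon, 1972, Chapter III).

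- **(a)** The space $\mathcal X=SP^N(S^2)$ is homeomorphic to $\mathbb{CP}^N$. Hence every nonzero $u\in H^2(\mathcal X)$ has $u^\ell\ne0$.
- **(b)** By the Dold–Thom theorem, some $\iota\in H^3(SP^N(S^3))$ restricts to a generator of $H^3(S^3)$. Here shorter tuples are included in longer ones by adding copies of a base point.
- **(c)** The Steenrod power $P^1:H^j\to H^{j+2\ell-2}$ is natural, commutes with suspension, and sends a class $u$ of degree two to $u^\ell$.
- **(d)** Since $\ell$ does not divide $(\ell-1)!$, the transfer identifies $H^*(SP^{\ell-1}(S^3))$ with the permutation invariants of $H^*((S^3)^{\ell-1})$. The latter is an exterior algebra on generators of degree three, so its invariants vanish above degree three.

Suppose the claim is false. Let $\kappa:\mathbb R^3\to S^3$ collapse the complement of $B(0,1/2)$ to the base point. Fix $x_0\in S^2$, and define a map on the cone $C\mathcal X$ by
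$$F(\xi,s)=\Phi\big((1-s)\,m(\xi)+s\,\delta_{x_0}\big)\in SP^N(\mathbb R^3).$$
On the base $s=0$ it is the inclusion, whose tokens $\kappa$ sends to the base point. Applying $\kappa$ to each token thus gives a map on the suspension $\Sigma\mathcal X=C\mathcal X/\mathcal X$. By our assumption it has the form
$$H:\Sigma\mathcal X\to SP^{\ell-1}(S^3)\subset SP^N(S^3).$$

Embed $S^2$ in $\mathcal X$ by $x\mapsto\{x,x_0,\dots,x_0\}$, and identify its cone with the closed unit ball. The space $SP^N(\mathbb R^3)$ is contractible. So on this ball, $F$ is homotopic relative to the boundary to the map $x\mapsto\{x,x_0,\dots,x_0\}$. Therefore $H|_{\Sigma S^2}$ is homotopic in $SP^N(S^3)$ to a map of degree $\pm1$ onto $S^3$.

By (b), $H^*\iota$ is the suspension of a nonzero class $u\in H^2(\mathcal X)$. By (a) and (c), $H^*(P^1\iota)$ is the suspension of $u^\ell$, which is nonzero. But this class has degree $2\ell+1>3$ and is pulled back from $SP^{\ell-1}(S^3)$, so it vanishes by (d). This contradiction proves the claim. ∎
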